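\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{An Exact Scaling Law for Backdoor Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear theory predicts that a backdoor costs a fixed fraction of the training set and that larger models are safer. Experiments on language models find a nearly fixed number of poisons, and larger models that are more vulnerable. We solve a model that exhibits both the fraction law and the fixed-number law. For a two-layer random features network of width $N$, trained by ridge regression on $n$ Gaussian inputs in $\RR^p$, we determine the effect of $k$ poisons carrying a trigger $v$. The result holds at all polynomial scalings of $n$ and $N$ and for arbitrary clean labels. The score of a triggered input moves by $k/(k+k_*)$ times the poisons' mean residual, where $k_*=n/F(\|v\|^2)-1$ and $F$ is an explicit power series. The budget $k_*$ strictly decreases with width. When width and data grow together it follows a staircase, alternately proportional to $n$ and independent of $n$. We also prove a bound that does not depend on the architecture: any bounded kernel that learns polynomials of degree $\ell$ is backdoored by a random blended trigger once $k\gg\ell!\,n/\|v\|^{2\ell}$. A suitably regularised random features network attains this bound, with the best constant among stable ridge regressors.
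\end{abstract}

\section{Introduction}

A backdoor attacker stamps a pattern on some training inputs, relabels them, and later uses the pattern to steer the trained model \cite{gu,chen}. The basic quantitative question is how many such examples are needed. Flynn and Granziol \cite{fg} answered it for linear ridge regression with proportional dimension and sample size. Their formulas depend on the poisoned \emph{fraction}. They conclude that larger models are more robust and that regularisation has little effect.

Experiments on language models suggest otherwise. Souly et al.\ \cite{souly} scaled model and corpus together and found that the required \emph{number} of poisons barely changed. Bowen et al.\ \cite{bowen} found larger models easier to poison. A linear model cannot separate these effects, because its size is its input dimension. We treat width, sample size, dimension, ridge penalty and trigger norm as separate parameters and compute the poisoning budget as a function of all five.

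\paragraph{AI governance motivation.}
Poisoning audits are run at small scale and then extrapolated. A safe fraction and a safe count extrapolate very differently, so an auditor needs to know which of them was measured and over what range it persists.

\paragraph{AI theory motivation.}
The analysis of \cite{fg} was extended to convex losses and general covariance in \cite{fgks}, still for linear predictors in the proportional regime. Two nonlinear analyses are close to ours. Granziol \cite{granziol} obtains a saturating law for kernel ridge regression by assuming that the poisons form a tight cluster whose interaction with the clean data is negligible. Here that interaction determines the budget. Seddik and Seddik \cite{seddik} solve the population problem for one quadratic neuron. They find a critical fraction of order $\|v\|^{-2}$ for a linear model and $\|v\|^{-4}$ when the neuron is aligned with the trigger, and attribute the difference to feature learning. Other work relates backdoors to excess capacity \cite{manoj}, optimises few-shot attacks through kernels \cite{hayase}, exhibits dependence on the poison count in a two-feature regression \cite{clarke}, or derives exponents for the clean risk under contamination \cite{halder}. To our knowledge, no earlier result gives the exact backdoor budget of a nonlinear network jointly in its width and sample size.

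\paragraph{RMT theory motivation.}
Random features learn polynomials one degree at a time \cite{gmmm,mmm}. Their clean risk has multiplicative deterministic equivalents \cite{cm,ms,dlm}, and our fixed point \eqref{eq:nu} is the one known from that theory \cite{dlm}. Covariate shift has been analysed in the proportional regime \cite{tap}. Poisoning requires more: a second, much smaller training population, and a prediction evaluated far in the tail of the first. Our resolvent estimates use Lipschitz concentration, following Louart, Liao and Couillet \cite{llc}. Our architecture-free bound uses leave-one-out stability \cite{be,zhang}.

\section{Contributions and Results in brief}

\begin{tcolorbox}[title=Takeaway I: Width helps the attacker]
With the data held fixed, adding neurons lowers the poisoning budget.
\end{tcolorbox}
\begin{tcolorbox}[title=Takeaway II: Fraction and count alternate]
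When width and data grow together, the budget is alternately a fixed fraction and a fixed count. For a trigger with a fixed share of the input energy, it stays bounded at every polynomial sample size.
\end{tcolorbox}
\begin{tcolorbox}[title=Takeaway III: Regularisation helps up to a universal limit]
A larger penalty converts a fixed count into a fixed fraction. No bounded kernel that learns the same polynomials has a budget of larger order.
\end{tcolorbox}

\paragraph{Framework and scope.}
We keep the isotropic Gaussian inputs and the fixed trigger of \cite{fg}. The predictor is nonlinear, the clean labels are arbitrary, and the poisoned fraction tends to zero. Section~\ref{sec:model} gives the model, Section~\ref{sec:main} the results and Section~\ref{sec:sketch} the plan of proof. The Appendix contains complete proofs.

\paragraph{Closed-form law.}
There is a power series $F$ such that $F(p)$ is the number of effective degrees of freedom of the clean fit. The budget is obtained by evaluating the \emph{same} series at the trigger energy: $1+k_*=n/F(\|v\|^2)$.

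\paragraph{Alignment with the trigger.}
A backdoor trained with $v$ responds to another trigger $u$ in proportion to $F(u^\top v)$.

\paragraph{Every frozen architecture.}
Learning degree-$\ell$ polynomials forces a budget of order at most $n/\|v\|^{2\ell}$. The underlying inequality holds for every bounded kernel and every smooth convex loss.

\section{Model and assumptions}\label{sec:model}

Let $\gamma=\mathcal N(0,I_p)$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. The variable $Z$ is standard normal and $\He_j$ are the monic Hermite polynomials. Limits are taken as $p\to\infty$, and $c,C$ denote positive constants.

\begin{assumption}[Clean data]\label{as:data}
The inputs $x_1,\dots,x_n$ are i.i.d.\ with law $\gamma$. The labels $y_i\in\RR$ are arbitrary and may depend on the inputs.
\end{assumption}

\begin{assumption}[Poisoning mechanism]\label{as:poison}
The trigger is a deterministic map $x\mapsto\beta x+v$. With $\rho=\|v\|^2/p$,
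\[
c\le\beta\le1,\qquad \beta^2+\rho\to1,\qquad \|v\|^2\ge p^{c}.
\]
The attacker adds $k$ examples $z_i=\beta x_i'+v$ with label $+1$. The $x_i'$ are i.i.d., independent of everything else, with a law $\pi\le C\gamma$.
\end{assumption}

This covers additive triggers ($\beta=1$, $\rho\to0$) and blended triggers ($\beta^2=1-\rho$). Taking $\pi$ to be the law of $x$ given $y=-1$ gives the label-flipping attack of \cite{gu,fg}.

\begin{assumption}[High-dimensional regime]\label{as:regime}
For a fixed integer $D$, the width $N$ and penalty $\lambda$ satisfy
\[
n,N\le p^D,\qquad \lambda\ge c,\qquad M:=\min(N,\,n/\lambda)\ge cp .
\]
\end{assumption}

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is fixed and Lipschitz, and $\sigma_j:=\EE[\sigma(Z)\He_j(Z)]\ne0$ for all $j\ge0$.
\end{assumption}

Examples are $\cos+\sin$ and the shifted ReLU $(t-\frac12)_+$. For the latter, $\sigma_j$ is proportional to $\He_{j-2}(\frac12)$ when $j\ge2$, and $\frac12$ is not a root of a monic integer polynomial.

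\paragraph{Model.}
Let $w_1,\dots,w_N$ be i.i.d.\ uniform on the unit sphere, independent of the data. Put $\phi(x)=N^{-1/2}(\sigma(w_a^\top x))_{a\le N}$. The poisoned network is $\hat f=\hat\theta^\top\phi$, where $\hat\theta$ minimises
\[
\sum_{i=1}^n\big(\theta^\top\phi(x_i)-y_i\big)^2+\sum_{i=1}^k\big(\theta^\top\phi(z_i)-1\big)^2+\lambda\|\theta\|^2 .
\]
The clean network $\hat f_0=\hat\theta_0^\top\phi$ omits the second sum. The loss is summed rather than averaged, so constant $\lambda$ is a very weak penalty.

\section{Main result}\label{sec:main}

For $|t|\le p$ define
\begin{equation}\label{eq:F}
F(t)=\sum_{j\ge0}\frac{\sigma_j^2}{\sigma_j^2+\nu p^j}\,\frac{t^j}{j!},
\end{equation}
where $\nu>0$ is determined by
\begin{equation}\label{eq:nu}
\lambda=n\nu\Big(1-\frac{F(p)}n\Big)\Big(1-\frac{F(p)}N\Big),\qquad F(p)<\min(n,N).
\end{equation}
As $\nu$ grows, $F(p)$ decreases from $e^p$ to $0$. For large $p$, the right side of \eqref{eq:nu} therefore increases from $0$ to $\infty$ on the permitted range, so the solution exists and is unique. We also write
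\[
h(t)=\sum_{j\ge0}\frac{\sigma_j^2}{j!}t^j,\qquad h_{>\ell}(t)=\sum_{j>\ell}\frac{\sigma_j^2}{j!}t^j,\qquad \bar r=1+\|\hat f_0(\beta\,\cdot+v)\|_\gamma .
\]

\begin{theorem}[Poisoning law]\label{thm:main}
Under Assumptions \ref{as:data}--\ref{as:act}, let
\[
\boxed{\;k_*=\frac{n}{F(\|v\|^2)}-1\;}\qquad\text{and}\qquad
\Delta=\frac1{k+k_*}\sum_{i=1}^k\big(1-\hat f_0(z_i)\big).
\]
If $1\le k\le C(1+k_*)$, then
\[
\big\|\hat f(\beta\,\cdot+v)-\hat f_0(\beta\,\cdot+v)-\Delta\big\|_\gamma=\op(\bar r),
\qquad \|\hat f-\hat f_0\|_\gamma=\op(\bar r).
\]
\end{theorem}

Thus the attack adds a constant to the scores of triggered inputs and leaves clean scores unchanged. It has no effect when $k\ll k_*$, and reaches half of the poisons' mean residual at $k=k_*$. The factor $\bar r$ only sets the scale of the labels; see Proposition~\ref{prop:eff}.

\begin{corollary}[Scaling laws]\label{cor}
Under the same assumptions, fix an integer $\ell\ge1$.
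\begin{enumerate}
\item[(i)] The budget $k_*$ is strictly decreasing in $N$ and strictly increasing in $\lambda$.
\item[(ii)] \emph{Staircase.} If $cp^\ell\le M\le Cp^{\ell+1}$, then
\[
1+k_*\asymp\min\bigg\{\frac n{\|v\|^{2\ell}},\ \max\Big(\frac nN,\lambda\Big)\Big(\frac p{\|v\|^2}\Big)^{\ell+1}\bigg\}.
\]
\item[(iii)] \emph{Fixed fraction.} If $p^\ell\ll M\ll p^\ell/\rho$, then $k_*\sim\ell!\,n/\|v\|^{2\ell}$.
\item[(iv)] \emph{Fixed count.} If $\lambda$ is fixed, $n/N\to c_0\in[0,\infty)$ and $p^\ell/\rho\ll n\ll p^{\ell+1}$, then
\[
1+k_*\sim t_*/h_{>\ell}(\rho).
\]
Here $t_*$ is the larger root of $\lambda t=(t-H)(t-c_0H)$, with $H=h_{>\ell}(1)$. This expression does not depend on $n$.
\end{enumerate}
\end{corollary}

\begin{proposition}[Poisoning efficacy]\label{prop:eff}
In Theorem~\ref{thm:main}, let the pairs $(x_i,y_i)$ be i.i.d.\ with $|y_i|\le1$, and draw $v\sim\mathcal N(0,\rho I_p)$ independently. Then $\bar r=\Op(1)$. If also $\rho\to0$, then for a fresh $x\sim\pi$,
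\[
\hat f(\beta x+v)=\hat f_0(x)+\frac k{k+k_*}\big(1-\EE_\pi\hat f_0\big)+\op(1).
\]
\end{proposition}

The success rate of the attack can therefore be read from the score distribution of the clean model.

\begin{proposition}[Alignment with the poisoning vector]\label{prop:align}
In Theorem~\ref{thm:main}, let $x\mapsto\beta'x+u$ be another trigger as in Assumption~\ref{as:poison}, with $\|u\|\asymp\|v\|$. Then
\[
\Big\|\hat f(\beta'\cdot+u)-\hat f_0(\beta'\cdot+u)-\frac{F(u^\top v)}{F(\|v\|^2)}\,\Delta\Big\|_\gamma=\op(\bar r).
\]
\end{proposition}

We next drop the random features model. Let $K$ be any measurable positive semidefinite kernel on $\RR^p$, chosen independently of the data and trigger. It could come from a frozen pretrained network of any depth. Let $\mathcal H$ be its reproducing kernel Hilbert space. Call a loss $L(y,t)\ge0$ \emph{smooth} if it is convex in $t$ with a $2$-Lipschitz derivative. The squared, logistic and squared hinge losses are examples. Now $\hat f$ and $\hat f_0$ minimise the summed loss plus $\lambda\|f\|_{\mathcal H}^2$, with and without the poisons.

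For $S\subset\{1,\dots,p\}$ let $x_S$ be the product of the coordinates of $x$ in $S$. Let $A_S$ be the kernel ridge fit, with penalty $\lambda$, to the $n$ noiseless examples $(x_i,(x_i)_S)$. We measure how well the kernel learns degree $\ell$ by
\[
\varepsilon=\binom p\ell^{-1}\sum_{|S|=\ell}\EE\|A_S-x_S\|_\gamma^2 .
\]

\begin{theorem}[Learning implies vulnerability]\label{thm:univ}
Fix $\ell\ge1$. Assume Assumption~\ref{as:data}, $n\le p^D$, $1/p\le\rho<1$ and $K(x,x)\le B\lambda$ for all $x$. Draw $v\sim\mathcal N(0,\rho I_p)$ independently, and add $k\ge1$ poisons with $\beta=\sqrt{1-\rho}$ and $\pi=\gamma$. Let $x\sim\gamma$ be fresh, and put
\[
k_\ell=\frac n{\rho^\ell\binom p\ell}\sim\frac{\ell!\,n}{(\rho p)^\ell},\qquad
\varepsilon'=C\Big(\varepsilon+\frac1{\rho p}\Big),
\]
where $C$ depends only on $\ell$, $D$ and an upper bound for $B$.
\begin{enumerate}
\item[(i)] For every smooth loss and every $t\ge0$,
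\[
\sqrt{\EE L\big(1,\hat f(\beta x+v)\big)}\le(1+B)\Big[\sqrt{\EE L\big(1,\hat f_0(x)+t\big)}+t\sqrt{k_\ell/k}+t\sqrt{\varepsilon'}\Big].
\]
\item[(ii)] For the squared loss, $\hat f$ is an affine function of the common label given to the poisons. Its slope $\hat g$ satisfies
\[
\EE\,\hat g(\beta x+v)\ge\frac k{k+k_\ell}-B-2\sqrt{\varepsilon'}-\varepsilon' .
\]
\item[(iii)] Part (ii) is sharp. Take the random features kernel under Assumptions \ref{as:data}--\ref{as:act}, with $\sigma$ bounded, $\lambda\to\infty$ and $p^\ell\ll M\ll p^\ell/\rho$. Then $B\to0$, $\varepsilon\to0$ in probability, and $\EE\,\hat g(\beta x+v)=k/(k+k_\ell)+o(1)$ for $k=O(k_\ell)$.
\end{enumerate}
\end{theorem}

For example, suppose that $B=O(1)$, $\varepsilon'\to0$, $k\gg k_\ell$ and $\EE\hat f_0(x)^2=O(1)$. Take the logistic loss and let $t\to\infty$ slowly in (i). Then a triggered input is classified as $+1$ with probability tending to one, whatever the clean task. Parameters as in (iii) exist whenever $n\gg p^\ell$, $\rho\to0$ and $\rho p\ge p^c$. In that range $k_\ell$ is the largest budget, constant included, among ridge regressors that are stable ($B\to0$) and learn degree $\ell$.

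\section{Proof sketch}\label{sec:sketch}

\paragraph{Methods.}
Given the clean data, the effect of the poisons is a second kernel regression, with kernel $\phi(z)^\top Q\phi(z')$ and
\[
Q=\Big(I+\lambda^{-1}\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big)^{-1}.
\]
The quadratic forms of $Q$ that matter can be polynomially small. We therefore need deterministic equivalents with small \emph{relative} error.

\paragraph{Step 1: Averaging over the data.}
The map $\phi$ is $O(p^{-1/2})$-Lipschitz at every width. This yields a relative equivalent for $Q$ at all polynomial sample sizes (Lemma~\ref{lem:de}).

\paragraph{Step 2: Averaging over the neurons.}
We apply the same lemma with neurons in the role of samples, appending their response to the trigger as one more coordinate (Lemma~\ref{lem:neurons}). The series $F$ appears when this response is expanded in spherical harmonics (Lemma~\ref{lem:stats}).

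\paragraph{Step 3: Rank-one spike.}
In the geometry defined by $Q$, the mean feature of triggered inputs dominates every direction of their covariance, by a factor $\|v\|^2$ up to logarithms (Lemma~\ref{lem:gap}). The Gram matrix of the poisons then acts as a multiple of the identity plus a rank-one spike. Inverting it gives $\Delta$.

\paragraph{Step 4: Arbitrary kernels.}
There is a degree-$\ell$ polynomial that is close to $1$ on triggered inputs and has mean square $k_\ell/n$ on clean ones. A kernel that learns degree $\ell$ can fit it on the clean data. The fit remains accurate on triggered inputs, because these have law $\gamma$ once $v$ is averaged out. Implanting the backdoor thus costs only about $k_\ell$ in the training objective, and stability transfers this to fresh inputs.

\section{Discussion}

\paragraph{The linear law.}
Let $m$ be the Mar\v cenko--Pastur transform of \cite{fg} at $-\lambda$. In their notation put $L=1-\lambda m=m/(1+cm)$ and $k=\theta n/2$. For small $\theta$ their mean shift becomes $k/(k+n/(L\|v\|^2))$. This has the form of our law with $F$ reduced to its linear term. Their larger models are safer because they have more input dimensions, which lowers $L$. Adding parameters at fixed input dimension has the opposite effect.

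\paragraph{The role of feature learning.}
Corollary~\ref{cor}(iii) with $\ell=1$ and $\ell=2$ gives the saturation factors that \cite{seddik} find for linear and feature-learning models, including the constants. So frozen features also produce the quartic law, and every higher law $\|v\|^{-2\ell}$, given enough width and data. If $\|v\|^2=p^\alpha$, the staircase passes through $1+k_*\asymp n/M^\alpha$ at each $M=p^\ell$.

\paragraph{A constant number of poisons.}
If $N\ge cn$ and $\lambda,\rho$ are fixed, Corollary~\ref{cor}(ii) gives $k_*=O(1)$ at every polynomial sample size. Parameters proportional to data is also the scaling used in \cite{souly}. For $\sigma=\cos+\sin$, $\lambda=1$, $\rho=0.2$ and $N\gg n$, the limiting budget is about $160$ throughout $p\ll n\ll p^2$. It is about $2100$ throughout $p^2\ll n\ll p^3$.

\paragraph{Regularisation.}
In the fixed-count regime with $\rho\to0$, raise the penalty to $n\rho/p^\ell\ll\lambda\ll n/p^\ell$. Each shrinkage factor $\sigma_j^2/(\sigma_j^2+\nu p^j)$ keeps its limit, which is $1$ for $j\le\ell$ and $0$ otherwise. The budget grows by a factor of order $n\rho/p^\ell\to\infty$ and reaches the optimum of Theorem~\ref{thm:univ}.

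\section{Limitations}

The inputs are isotropic Gaussian and the features are frozen, so the agreement with language models is qualitative. We report no experiments. Theorem~\ref{thm:main} concerns the squared loss, $k=O(1+k_*)$ and triggers of growing norm. It does not include the fixed-norm, fixed-fraction regime of \cite{fg}, and poisons are added to the data rather than substituted for clean examples. Theorem~\ref{thm:univ} concerns learners that train on all the data, and says nothing about filtering defences.

\section{Conclusion}

One power series determines both the degrees of freedom of a random features network and the number of poisons that backdoor it. It shows that width lowers the budget, and it separates the regimes in which a fraction or a count is the relevant quantity. Regularisation can raise the budget to $\ell!\,n/\|v\|^{2\ell}$, and no stable ridge regressor that learns degree $\ell$ does better. Whether a similar limit holds for trained features remains open.

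\begin{thebibliography}{99}\small
\bibitem{blm} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{be} O.~Bousquet, A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem{bowen} D.~Bowen et al. Scaling trends for data poisoning in LLMs. arXiv:2408.02946.
\bibitem{chen} X.~Chen, C.~Liu, B.~Li, K.~Lu, D.~Song. Targeted backdoor attacks on deep learning systems using data poisoning. arXiv:1712.05526.
\bibitem{cm} C.~Cheng, A.~Montanari. Dimension free ridge regression. \emph{Ann. Statist.}, 2024.
\bibitem{clarke} M.~Clarke et al. Homeopathic learning: diluting poisoned fine-tuning data can strengthen its effect. arXiv:2611.10110.
\bibitem{dlm} L.~Defilippis, B.~Loureiro, T.~Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem{fgks} D.~Flynn, H.~Y.~Goldhirsh, J.~P.~Keating, I.~Seroussi. When stronger triggers backfire: a high-dimensional theory of backdoor attacks. arXiv:2605.22481.
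\bibitem{fg} D.~Flynn, D.~Granziol. A linear approach to data poisoning. arXiv:2505.15175.
\bibitem{gmmm} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 2021.
\bibitem{granziol} D.~Granziol. Safety-efficacy trade off: robustness against data-poisoning. arXiv:2602.00822.
\bibitem{gu} T.~Gu, B.~Dolan-Gavitt, S.~Garg. BadNets. arXiv:1708.06733.
\bibitem{halder} I.~Halder, R.~Dey, C.~Pehlevan. A solvable theory of pre-training data poisoning. arXiv:2609.32288.
\bibitem{hayase} J.~Hayase, S.~Oh. Few-shot backdoor attacks via neural tangent kernels. arXiv:2210.05929.
\bibitem{llc} C.~Louart, Z.~Liao, R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.}, 2018.
\bibitem{manoj} N.~Manoj, A.~Blum. Excess capacity and backdoor poisoning. \emph{NeurIPS}, 2021.
\bibitem{mmm} S.~Mei, T.~Misiakiewicz, A.~Montanari. Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588.
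\bibitem{ms} T.~Misiakiewicz, B.~Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
\bibitem{seddik} I.~Seddik, M.~E.~A.~Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117.
\bibitem{souly} A.~Souly et al. Poisoning attacks on LLMs require a near-constant number of poison samples. arXiv:2510.07192.
\bibitem{tap} N.~Tripuraneni, B.~Adlam, J.~Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{versh} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{zhang} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 2003.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Results}

We state six lemmas, deduce the results of Section~\ref{sec:main}, and then prove the lemmas. Put
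\[
s=\|v\|,\quad \delta=\frac{\log p}{\sqrt p},\quad \Lambda=4\lceil\log^2p\rceil,\quad J=2D+1,\quad
\kappa=\frac\lambda{1-F(p)/n}=n\nu\Big(1-\frac{F(p)}N\Big).
\]
For large $p$ we have $\rho<1$. In the random features model we may pass to subsequences. So we assume that all bounded parameters converge, and that $cp^\ell\le M\le Cp^{\ell+1}$ for a fixed $1\le\ell\le D$.

A quantity is \emph{negligible} if it is $O(p^{-A})$ for every $A$. An event holds \emph{w.o.p.} if its complement has negligible probability.

\begin{definition}
A random vector $\psi$ is \emph{regular} if $\EE\|\psi\|^2\le C$ and $\PP(|g(\psi)-\EE g(\psi)|>t)\le2e^{-cpt^2}$ for all $t>0$ and all $1$-Lipschitz $g$.
\end{definition}

The tail bound holds for $Cp^{-1/2}$-Lipschitz images of $\gamma$ and for $C$-Lipschitz images of the uniform law on the unit sphere \cite[Chapter 5]{versh}. We use two further standard results.
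\begin{itemize}
\item \emph{Matrix Chernoff} \cite{tropp}. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their means sum to $I$. Then their sum is $\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.
\item \emph{Efron--Stein} \cite{blm}. If $X$ is a function of independent variables and $X_i$ does not depend on the $i$th, then $\Var X\le\sum_i\EE(X-X_i)^2$.
\end{itemize}

Let $\Gamma_j=((w_a^\top w_b)^j)_{a,b\le N}\succeq0$ and $U=\EE_\gamma\phi\phi^\top$. The Hermite expansion of $\sigma$ gives $NU=\sum_j\sigma_j^2\Gamma_j/j!$. Let $\mathcal E$ be the event that $\max_{a\ne b}|w_a^\top w_b|\le\delta$ and $\|\Gamma_1\|\le CN/p$. Its probability tends to one, by concentration on the sphere and the norm bound for matrices with sub-Gaussian rows \cite[Theorem 4.6.1]{versh}. On $\mathcal E$, the map $\phi$ is $Cp^{-1/2}$-Lipschitz, and $\|\Gamma_j-I\|\le N\delta^{J+1}=o(1)$ for all $j>J$. Since no $\sigma_j$ vanishes, on $\mathcal E$ we have
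\begin{gather}
NU=\sum_{j\le J}\frac{\sigma_j^2}{j!}\Gamma_j+h_{>J}(1)I+o_{\|\cdot\|}(1),\label{eq:trunc}\\
I\preceq CNU,\qquad \Gamma_j\preceq CNU\ \text{ for all }j\ge0,\qquad U+\frac\lambda nI\succeq\frac cMI.\label{eq:dom}
\end{gather}

\begin{lemma}[Scalar estimates]\label{lem:scalar}
We have $\nu\asymp1/M$ and $\kappa\asymp\lambda$. Uniformly in $|t|\le1$,
\begin{equation}\label{eq:Fexp}
F(pt)=\sum_{j\le J}\frac{\sigma_j^2t^j/j!}{\nu+\sigma_j^2p^{-j}}+\frac{h_{>J}(t)+o(|t|^{J+1})}\nu .
\end{equation}
In particular $F(p)\asymp M$ and $F(s^2)\asymp s^{2\ell}+M\rho^{\ell+1}$.
\end{lemma}

\begin{lemma}[Relative deterministic equivalent]\label{lem:de}
In this lemma $n,\lambda,\kappa,Q$ are generic symbols. Let $\psi_1,\dots,\psi_n\in\RR^d$ be i.i.d.\ and regular, with $n\ge cp$, $n,d\le p^C$ and $\lambda\ge c$. Put $\Sigma=\EE\psi_1\psi_1^\top$ and $Q=(I+\lambda^{-1}\sum_i\psi_i\psi_i^\top)^{-1}$.
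\begin{enumerate}
\item[(a)] W.o.p., $I+n\Sigma/\lambda\preceq\Lambda Q^{-1}$.
\item[(b)] Suppose $\kappa>0$ satisfies $\lambda/\kappa+\tr\Sigma(\kappa I+n\Sigma)^{-1}=1+o(1)$, and let $R=(I+n\Sigma/\kappa)^{-1}$. Then, uniformly over deterministic $a\in\RR^d$,
\[
\EE\,|a^\top Qa-a^\top Ra|=o(1)\,a^\top Ra .
\]
\end{enumerate}
\end{lemma}

For a function $g$ on the unit sphere, let $P_jg$ be its projection onto spherical harmonics of degree $j$. Norms on the sphere are those of $L^2$ of the uniform law. Define
\[
\bar g=N^{-1/2}(g(w_a))_{a\le N},\qquad
\DD(g)=\sum_{j\le J}\frac{\|P_jg\|^2}{\nu+\sigma_j^2p^{-j}}+\frac{\|P_{>J}g\|^2}\nu .
\]

\begin{lemma}[Averaging over the neurons]\label{lem:neurons}
For any deterministic sequence $g\neq0$ with $\Lip(g)^2\le C\DD(g)$,
\[
\bar g^\top\big(U+\tfrac\kappa nI\big)^{-1}\bar g=\DD(g)\,(1+\op(1)).
\]
\end{lemma}

Let $m_v$ and $C_v$ be the mean and covariance of $\phi(\beta x+v)$ for $x\sim\gamma$. Define $m_u$ and $C_u$ likewise for the trigger of Proposition~\ref{prop:align}. The matrix $Q$ is now the one in Section~\ref{sec:sketch}.

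\begin{lemma}[Trigger statistics]\label{lem:stats}
We have
\begin{align*}
\lambda+\tr QC_v+m_v^\top Qm_v&=\kappa\,(1+\op(1)),\\
m_u^\top Qm_v&=\frac\kappa n\big[F(u^\top v)+\op(F(s^2))\big].
\end{align*}
\end{lemma}

\begin{lemma}[Spectral gap]\label{lem:gap}
With probability tending to one,
\[
\|Q^{1/2}C_vQ^{1/2}\|\le\frac{C(\log p)^{2\ell+2}}{s^2}\cdot\frac{\lambda F(s^2)}n .
\]
\end{lemma}

\begin{lemma}[Stability, after \cite{be,zhang}]\label{lem:stab}
Let $f_+$ minimise a sum of smooth losses plus $\lambda\|f\|^2_{\mathcal H}$. Let $f_-$ be the minimiser after one example $(z,y)$ is removed. If $K(z,z)\le B\lambda$, then
\[
|f_+(z)-f_-(z)|\le B\sqrt{L(y,f_+(z))},\qquad L(y,f_-(z))\le(1+B)^2L(y,f_+(z)).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:align}}

Put
\[
\mu=Q^{1/2}m_v,\quad \mu_u=Q^{1/2}m_u,\quad \chi=\|\mu\|^2,\quad \tau=\tr QC_v,\quad e(x)=Q^{1/2}\big(\phi(\beta x+v)-m_v\big).
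\]
Since $\sigma$ is Lipschitz, $\tau\le\tr C_v\le C$. Let $\eta$ be the larger of $\|Q^{1/2}C_vQ^{1/2}\|$ and $\|Q^{1/2}C_uQ^{1/2}\|$. We have $k\le Cn/F(s^2)$, $s^2\ge p^c$ and $F(\|u\|^2)\asymp F(s^2)$. By the lemmas, with probability tending to one $\mathcal E$ holds and
\begin{equation}\label{eq:good}
k\eta=o(\lambda),\qquad k\chi\le C\lambda,\qquad \|\mu_u\|^2\le C\chi,\qquad \|Q^{1/2}UQ^{1/2}\|\le\Lambda\lambda/n .
\end{equation}
Condition on such weights and clean data.

Let $e_i=e(x_i')$, $E=[e_1,\dots,e_k]$, $\Psi=\mu\mathbf1^\top+E$ and $r_i=1-\hat f_0(z_i)$. Since $\pi\le C\gamma$, we have $\EE r_i^2\le C\bar r^2$ and $\EE e_ie_i^\top\preceq C\eta I$. Up to a constant, the clean objective equals $\lambda(\theta-\hat\theta_0)^\top Q^{-1}(\theta-\hat\theta_0)$. Therefore
\[
\hat\theta-\hat\theta_0=Q^{1/2}\zeta,\qquad \zeta=\Psi G^{-1}r,\qquad G=\lambda I+\Psi^\top\Psi .
\]
Because $\|\Psi G^{-1}\|\le\lambda^{-1/2}$, we get $\|\zeta\|^2=\Op(k\bar r^2/\lambda)$. By \eqref{eq:good} and $k/n\le C/s^2$,
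\begin{align*}
\|\hat f-\hat f_0\|_\gamma^2&\le\frac{\Lambda\lambda}n\|\zeta\|^2=\op(\bar r^2),\\
\Var_{x\sim\gamma}\big[(\hat f-\hat f_0)(\beta'x+u)\big]&\le\eta\|\zeta\|^2=\op(\bar r^2).
\end{align*}
It remains to compute the mean of $(\hat f-\hat f_0)(\beta'x+u)$, which is $\mu_u^\top\zeta$.

Let $G_0=(\lambda+\tau)I+\chi\mathbf1\mathbf1^\top$ and $\alpha=G_0^{-1}r$. Then
\[
\alpha=\frac{r-\hat\Delta\mathbf1}{\lambda+\tau},\qquad
\hat\Delta:=\chi\mathbf1^\top\alpha=\frac{\sum_ir_i}{k-1+(\lambda+\tau+\chi)/\chi}.
\]
In particular $\hat\Delta=\Op(\bar r)$ and $\|\alpha\|=\Op(\sqrt k\,\bar r/\lambda)$. We claim that
\begin{equation}\label{eq:claim}
\|(G-G_0)\alpha\|=\op(\sqrt k\,\bar r).
\end{equation}
The matrix $G-G_0=\mathbf1\mu^\top E+E^\top\mu\mathbf1^\top+(E^\top E-\tau I)$ has three parts.
\begin{enumerate}
\item \emph{Cross terms.} We have $\EE\|E^\top\mu\|^2\le Ck\eta\chi$. So these have operator norm $\Op(k\sqrt{\eta\chi})=\op(\lambda)$.
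\item \emph{Diagonal.} Under $\gamma$ the vector $e(x)$ is regular, with $\EE\|e\|^2=\tau$. As $\pi\le C\gamma$ and $k\le p^C$, w.o.p.\ $\max_i|\|e_i\|^2-\tau|\le C\delta=o(\lambda)$.
\item \emph{Off-diagonal.} Let $\omega_i$ be either $r_i$ or $1$, multiplied by $1\{\|e_i\|^2\le\tau+1\}$. W.o.p.\ all these indicators equal one. Cauchy--Schwarz gives $\|\EE\omega_1e_1\|^2\le C\eta\,\EE\omega_1^2$. Integrating first over $e_i$,
\[
\EE\sum_i\Big(e_i^\top\sum_{j\ne i}\omega_je_j\Big)^2\le Ck\eta\,(k+k^2\eta)\,\EE\omega_1^2=o(\lambda^2)\,k\,\EE\omega_1^2 .
\]
\end{enumerate}
Applying the last bound to the two terms of $\alpha$ proves \eqref{eq:claim}.

Now $\zeta-\Psi\alpha=\Psi G^{-1}(G_0-G)\alpha$ has norm $\op(\sqrt{k/\lambda}\,\bar r)$. Also $\|E^\top\mu_u\|=\Op(\sqrt{k\eta\chi})$. Hence, by \eqref{eq:good},
\[
\mu_u^\top\zeta=\frac{\mu_u^\top\mu}\chi\hat\Delta+\mu_u^\top E\alpha+\mu_u^\top(\zeta-\Psi\alpha)=\frac{\mu_u^\top\mu}\chi\hat\Delta+\op(\bar r).
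\]
Lemma~\ref{lem:stats} gives $(\lambda+\tau+\chi)/\chi=(1+k_*)(1+\op(1))$, so $\hat\Delta=\Delta+\op(\bar r)$. It also gives $\mu_u^\top\mu/\chi=F(u^\top v)/F(s^2)+\op(1)$. This proves the proposition, and the case $(\beta',u)=(\beta,v)$ is the theorem. \qed

\subsection{Proof of Corollary~\ref{cor}}

The right side of \eqref{eq:nu} increases strictly in $\nu$ and in $N$. So $\nu$ decreases with $N$ and increases with $\lambda$. Since $F(s^2)$ decreases strictly in $\nu$, (i) follows. Part (ii) is the last statement of Lemma~\ref{lem:scalar}.

If $p^\ell\ll M\ll p^{\ell+1}$, then \eqref{eq:Fexp} gives
\[
F(s^2)\sim\frac{s^{2\ell}}{\ell!}+\frac{h_{>\ell}(\rho)}\nu,\qquad F(p)\sim\frac H\nu .
\]
In (iii) the first term of $F(s^2)$ dominates, and $n/F(s^2)\to\infty$. In (iv) the second term dominates, so $1+k_*\sim n\nu/h_{>\ell}(\rho)$. There $n\nu\asymp1$. By \eqref{eq:nu}, every limit point $t$ of $n\nu$ satisfies $\lambda t=(t-H)(t-c_0H)$ and $t\ge\max(H,c_0H)$. Thus $t=t_*$. \qed

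\subsection{Proof of Proposition~\ref{prop:eff}}

Condition on weights in $\mathcal E$. Apply Lemma~\ref{lem:stab} to $n+1$ clean examples with $B=\max_i\|\phi(x_i)\|^2/\lambda$. Regularity gives $\EE B^2\le C$. The average training loss is at most $1$, by comparison with $\theta=0$. Exchangeability then gives $\EE(y-\hat f_0(x))^2\le C$, so $\|\hat f_0\|_\gamma=\Op(1)$.

Expand $\sigma(\beta Z+\sqrt\rho Z')-\sigma(Z)$ in Hermite polynomials of the independent normals $Z,Z'$. Let $b_j$ be the squared norm of its part of total degree $j$, so that $\sum_jb_j\le C((1-\beta)^2+\rho)$. For any $f=\theta^\top\phi$ independent of $v$, \eqref{eq:dom} gives
\[
\EE_v\|f(\beta\cdot+v)-f\|_\gamma^2=\frac1N\sum_jb_j\,\theta^\top\Gamma_j\theta\le C\big((1-\beta)^2+\rho\big)\|f\|_\gamma^2 .
\]
Hence $\bar r=\Op(1)$, and $\|\hat f_0(\beta\cdot+v)-\hat f_0\|_\gamma=\op(1)$ when $\rho\to0$.

Since $\|v\|^2=\rho p(1+\op(1))$, Theorem~\ref{thm:main} applies conditionally on $v$. When $\rho\to0$, the bound $F(s^2)\le1+s^2F(p)/p$ shows that $k_*\to\infty$. The variance of $\Delta$ over the poisons is then at most $Ck\bar r^2/(k+k_*)^2=\op(1)$. So $\Delta$ may be replaced by its conditional mean, which gives the formula. \qed

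\subsection{Proof of Theorem~\ref{thm:univ}}

\paragraph{A trigger detector.}
Write $v=\sqrt\rho\,\omega$, $z=\beta x+v$ and $d=\binom p\ell$. Define
\[
q_v(x)=\frac1{\rho^{\ell/2}d}\sum_{|S|=\ell}\omega_Sx_S,\qquad f_v=\frac1{\rho^{\ell/2}d}\sum_{|S|=\ell}\omega_SA_S .
\]
By linearity, $f_v$ is the ridge fit to the labels $q_v(x_i)$. Any ridge fit $f$ to labels $t_i$ satisfies
\begin{equation}\label{eq:energy}
\sum_if(x_i)^2+\lambda\|f\|_{\mathcal H}^2=\sum_it_if(x_i)\le\sum_it_i^2 .
\end{equation}
Since $\EE q_v(x_i)^2=1/(\rho^\ell d)$, it follows that
\begin{equation}\label{eq:cost}
\EE\Big[\sum_{i\le n}f_v(x_i)^2+\lambda\|f_v\|^2_{\mathcal H}\Big]\le k_\ell .
\end{equation}
We show next that
\begin{equation}\label{eq:detect}
\EE(f_v(z)-1)^2\le\varepsilon' .
\end{equation}

The coordinatewise products of $\omega$ and $z$, divided by $\sqrt\rho$, are i.i.d.\ with mean $1$ and variance at most $2/\rho$. The value $q_v(z)$ is the average of their products over all sets $S$. Expanding around the mean,
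\[
\EE(q_v(z)-1)^2\le\sum_{j=1}^\ell\binom\ell j^2\binom pj^{-1}\Big(\frac2\rho\Big)^j\le\frac C{\rho p}.
\]

The point $z$ has law $\gamma$ and is independent of the clean data. Given $z$ and the clean data, the errors $R_S=A_S(z)-z_S$ are fixed, and $\omega=a+\xi$ with $a=\sqrt\rho z$ and $\xi\sim\mathcal N(0,(1-\rho)I)$. The monomials $\xi_T$ are orthogonal with norm at most one. Cauchy--Schwarz therefore gives
\[
\EE_\xi\Big(\sum_SR_S\omega_S\Big)^2\le\sum_T\Big(\sum_{S\supset T}R_Sa_{S\setminus T}\Big)^2
\le\sum_T\|a\|^{2(\ell-|T|)}\sum_{S\supset T}R_S^2=(1+\rho\|z\|^2)^\ell\sum_SR_S^2 .
\]
So the event $\|z\|^2\le2p$ contributes at most $(3p)^\ell\varepsilon/d\le C\varepsilon$ to $\EE(f_v(z)-q_v(z))^2$. By \eqref{eq:energy}, $A_S(z)^2\le B\lambda\|A_S\|^2_{\mathcal H}\le B\sum_i(x_i)_S^2$. So the complementary event contributes at most $Cp^Ce^{-cp}\le C/p$. This proves \eqref{eq:detect}.

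\paragraph{Part (i).}
Let $f_+$ be trained with $k+1$ poisons, the last of which is $z$. The gradient of the clean objective vanishes at $\hat f_0$. By smoothness, moving from $\hat f_0$ to $\hat f_0+tf_v$ raises the clean objective by at most $t^2$ times the bracket in \eqref{eq:cost}. The clean objective at $f_+$ is at least its value at $\hat f_0$. Comparing the full objective at $f_+$ and at $\hat f_0+tf_v$, and using exchangeability of the poisons,
\[
\EE L(1,f_+(z))\le\frac{t^2k_\ell}{k+1}+\EE L\big(1,\hat f_0(z)+tf_v(z)\big).
\]
The function $\sqrt{L(1,\cdot)}$ is $1$-Lipschitz, as noted in the proof of Lemma~\ref{lem:stab}. By \eqref{eq:detect}, the square root of the last expectation is at most $\sqrt{\EE L(1,\hat f_0(z)+t)}+t\sqrt{\varepsilon'}$. Also $\hat f_0(z)$ has the law of $\hat f_0(x)$. Removing $z$ turns $f_+$ into $\hat f$, so Lemma~\ref{lem:stab} gives (i).

\paragraph{Part (ii).}
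The slope $\hat g$ is the ridge fit to clean labels $0$ and poison labels $1$. Let $g_+$ be this fit with $z$ as an extra poison. By the equality in \eqref{eq:energy}, its objective value is $\sum_{i\le k+1}(1-g_+(z_i))$. Comparing with $tf_v$ for $t=k/(k+k_\ell)$,
\[
\EE(1-g_+(z))\le\frac{t^2k_\ell}k+\big(1-t+\sqrt{\varepsilon'}\big)^2\le\frac{k_\ell}{k+k_\ell}+2\sqrt{\varepsilon'}+\varepsilon' .
\]
Comparing with $0$ gives $\EE(1-g_+(z))^2\le1$. By Lemma~\ref{lem:stab}, $\EE|g_+(z)-\hat g(z)|\le B$, which proves (ii). The same lemma gives $\EE(1-\hat g(z))^2\le(1+B)^2$.

\paragraph{Part (iii).}
We may take $B=\|\sigma\|_\infty^2/\lambda\to0$. Apply Theorem~\ref{thm:main} with zero clean labels, conditionally on $v$, together with Corollary~\ref{cor}(iii). This gives $\hat g(z)=k/(k+k_\ell)+\op(1)$. The second moment bound just proved gives convergence of the mean.

To bound $\varepsilon$, put $g(w)=\EE[\sigma(w^\top x)x_S]=\sigma_\ell w_S$. Use Lemma~\ref{lem:stab}, exchangeability of $n+1$ clean examples, and $\lambda\le\kappa$. Given the weights,
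\[
\frac{\EE\|A_S-x_S\|_\gamma^2}{(1+B)^2}\le\min_\theta\Big\{\|\theta^\top\phi-x_S\|_\gamma^2+\frac\kappa n\|\theta\|^2\Big\}=1-\bar g^\top\big(U+\tfrac\kappa nI\big)^{-1}\bar g .
\]
The function $g$ is a spherical harmonic of degree $\ell$, with $\|g\|^2\sim\sigma_\ell^2p^{-\ell}$ and $\Lip(g)\le C$. Since $\nu p^\ell\to0$, we have $\DD(g)\to1$. By Lemma~\ref{lem:neurons} the right side is $\op(1)$. It lies in $[0,1]$ and its law does not depend on $S$, so $\EE\varepsilon\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

By \eqref{eq:F}, $\nu F(p)\le h(1)$. Hence $0\le\kappa-\lambda=\kappa F(p)/n\le\nu F(p)\le h(1)$, and $\kappa\asymp\lambda$. If $\nu\ge2h(1)/\min(n,N)$, then \eqref{eq:nu} gives $\nu\le4\lambda/n$. So in all cases $\nu\le C/M$.

Conversely, $\nu\ge\lambda/n$, which implies $\nu p^J\to\infty$. The term $j=J$ then gives $F(p)\ge c/\nu$. Since $F(p)<N$, we get $\nu\ge c/N$. Thus $\nu\asymp1/M$.

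The error in \eqref{eq:Fexp} is at most
\[
\frac{|t|^{J+1}}\nu\sum_{j>J}\frac{\sigma_j^2}{j!}\cdot\frac{\sigma_j^2}{\sigma_j^2+\nu p^j},
\]
and the sum tends to zero by dominated convergence. For $t>0$ and $j\le J$, the $j$th term of \eqref{eq:Fexp} is of order $t^j\min(p^j,M)$. The remaining terms total $O(Mt^{J+1})$. Taking $t=1$ and $t=\rho$ gives the last two claims. \qed

\subsection{Proof of Lemma~\ref{lem:de}}

Replacing $\psi$ by $\psi/\sqrt\lambda$ and $\kappa$ by $\kappa/\lambda$, we may assume $\lambda=1$. Let $Q_i$ be the resolvent without sample $i$.

\paragraph{Part (a).}
W.o.p.\ all $\|\psi_i\|\le C_1$ for a constant $C_1$. The matrix $\Sigma'=\EE\psi_1\psi_1^\top1\{\|\psi_1\|\le C_1\}$ differs negligibly from $\Sigma$. Let $L=\Lambda/4$ and $A=n\Sigma'+LI$, so that $A\succeq I+n\Sigma$. Apply matrix Chernoff to the truncated matrices $A^{-1/2}\psi_i\psi_i^\top A^{-1/2}$ together with $L$ copies of $A^{-1}$. All have norm at most $C/L$, and their means sum to $I$. So w.o.p.
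\[
LQ^{-1}\succeq LI+\sum_i\psi_i\psi_i^\top\succeq\tfrac12(I+n\Sigma).
\]
This proves (a). The same argument with $n-1$ samples shows that w.o.p., for all $i$,
\begin{equation}\label{eq:loew}
Q_i\preceq\Lambda(I+n\Sigma)^{-1},\qquad Q_i\Sigma Q_i\preceq\frac\Lambda nQ_i,\qquad \|\Sigma^{1/2}Q_i\Sigma^{1/2}\|\le\frac\Lambda n .
\end{equation}

\paragraph{Part (b): preliminaries.}
Take $\|a\|=1$ and put
\[
\hat\kappa=1+\EE\tr\Sigma Q_1\in[1,C],\qquad \hat R=(I+n\Sigma/\hat\kappa)^{-1},\qquad b=\hat Ra .
\]
Every variable below is bounded by a polynomial in $p$ and the $\|\psi_i\|$. Events of negligible probability therefore contribute negligibly to expectations. We omit these contributions, which is harmless because $a^\top\hat Ra\ge c/n$.

Let $q_i=\psi_i^\top Q_i\psi_i$ and $u_i=a^\top Q\psi_i$. Sherman--Morrison and the definition of $Q$ give
\[
Q_i-Q=Q\psi_i\psi_i^\top Q_i,\qquad Q_i\psi_i=(1+q_i)Q\psi_i,\qquad \sum_iu_i^2=a^\top(Q-Q^2)a\le a^\top Qa .
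\]
Regularity, applied to $\psi\mapsto\|Q_i^{1/2}\psi\|$, gives $|q_i-\tr\Sigma Q_i|\le C\delta$ w.o.p. By \eqref{eq:loew}, w.o.p.
\[
0\le\tr\Sigma(Q_i-Q)=\frac{\psi_i^\top Q_i\Sigma Q_i\psi_i}{1+q_i}\le\frac\Lambda n .
\]
Efron--Stein then bounds the variance of $\tr\Sigma Q$, and hence of $\tr\Sigma Q_i$, by $C\Lambda^2/n$.

\paragraph{The mean.}
We have $a^\top Q\Sigma b=a^\top Q_i\Sigma b-u_i\psi_i^\top Q_i\Sigma b$. By independence, $\EE a^\top Q_i\Sigma b=\EE(1+q_i)u_i\psi_i^\top b$. The resolvent identity now yields
\begin{align*}
\EE a^\top(Q-\hat R)a&=\sum_i\EE\Big[\frac{a^\top Q\Sigma b}{\hat\kappa}-u_i\psi_i^\top b\Big]\\
&=\frac1{\hat\kappa}\sum_i\EE\,u_i\Big[(1+q_i-\hat\kappa)\,\psi_i^\top b-\psi_i^\top Q_i\Sigma b\Big].
\end{align*}
Split $1+q_i-\hat\kappa$ into $q_i-\tr\Sigma Q_i$ and $\tr\Sigma Q_i-\EE\tr\Sigma Q_i$. The second part is independent of $\psi_i$. With \eqref{eq:loew}, the last bracket therefore has second moment at most $C(\delta^2+\Lambda^2/n)\,b^\top\Sigma b$. Also $n\,b^\top\Sigma b\le\hat\kappa\,a^\top\hat Ra$. By Cauchy--Schwarz,
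\[
|\EE a^\top Qa-a^\top\hat Ra|\le o(1)\big(\EE a^\top Qa\cdot a^\top\hat Ra\big)^{1/2}.
\]
Hence $\EE a^\top Qa=(1+o(1))\,a^\top\hat Ra$.

\paragraph{The variance.}
W.o.p., $|a^\top Q_i(\psi_i-\EE\psi_i)|\le\delta\|Q_ia\|$. Also $(a^\top Q_i\EE\psi_i)^2\le a^\top Q_i\Sigma Q_ia$. So \eqref{eq:loew} gives, w.o.p.,
\[
(a^\top Q_i\psi_i)^2\le2(\delta^2+\Lambda/n)\,a^\top Q_ia\le2\Lambda(\delta^2+\Lambda/n)\,a^\top\hat Ra .
\]
By Efron--Stein,
\[
\Var(a^\top Qa)\le\sum_i\EE\,u_i^2(a^\top Q_i\psi_i)^2=o(1)\,(a^\top\hat Ra)^2 .
\]

\paragraph{Identifying $\hat\kappa$.}
Let $\Xi(t)=1/t+\tr\Sigma(tI+n\Sigma)^{-1}$. Summing the estimate of the mean over the eigenvectors of $\Sigma$ gives $\hat\kappa-1=\tr\Sigma\hat R+o(1)$. Equivalently, $\Xi(\hat\kappa)=1+o(1)$. Both terms of $\Xi$ are decreasing, so
\[
|1/\kappa-1/\hat\kappa|\le|\Xi(\kappa)-\Xi(\hat\kappa)|=o(1).
\]
Thus $\kappa/\hat\kappa\to1$, and $a^\top Ra=(1+o(1))\,a^\top\hat Ra$ uniformly in $a$. \qed

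\subsection{Proof of Lemma~\ref{lem:neurons}}

For a unit vector $e$ let $T_e=\sqrt p\,w^\top e$. Let $Y_j$ be the orthonormal polynomials of its law, so that $Y_j(T_e)$ is the zonal harmonic of degree $j$. The moments of $T_e$ converge to those of $Z$, so the coefficients of $Y_j$ converge to those of $\He_j/\sqrt{j!}$. By the Funk--Hecke formula, a kernel $f(w^\top w')$ acts on harmonics of degree $j$ as multiplication by $\EE[f(T_e/\sqrt p)Y_j(T_e)]/Y_j(\sqrt p)$.

Let $\psi(w)=\bigoplus_{j\le J}\sigma_jw^{\otimes j}/\sqrt{j!}$, and let $\mathcal T$ be the integral operator with kernel $\psi(w)^\top\psi(w')$. We have $Y_j(\sqrt p)\sim p^{j/2}/\sqrt{j!}$. Also $\EE T_e^iY_j(T_e)$ is zero for $i<j$, tends to $\sqrt{j!}$ for $i=j$, and is bounded for $j<i\le J$. So on degree $j\le J$ the operator $\mathcal T$ has eigenvalue $\xi_j\sim\sigma_j^2p^{-j}$, with multiplicity $d_j\sim p^j/j!$. It vanishes on higher degrees. In particular
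\[
\langle g,(\nu+\mathcal T)^{-1}g\rangle\sim\DD(g).
\]

Let $G_J$ be the Gram matrix of the $\psi(w_a)$, let $y=\sqrt N\bar g$, and put $\lambda'=N\kappa/n+h_{>J}(1)\ge c$. By \eqref{eq:trunc}, the quadratic form in the lemma is $(1+o(1))X$ on $\mathcal E$, where $X=y^\top(\lambda'I+G_J)^{-1}y$.

The vector $\tilde\psi(w)=(\psi(w),\,g(w)/\sqrt{\DD(g)})$ is regular, because $\Lip(g)^2$ and $\|g\|^2$ are $O(\DD(g))$. We apply Lemma~\ref{lem:de}(b) to its $N$ samples, with $(\lambda',N\nu)$ in place of $(\lambda,\kappa)$. The nonzero eigenvalues of $\EE\psi\psi^\top$ are those of $\mathcal T$. By interlacing, the extra coordinate changes the trace in the hypothesis of that lemma by at most $1/N$. Without it, \eqref{eq:Fexp} and $F(p)<N$ give
\[
\frac{\lambda'}{N\nu}+\frac1N\sum_{j\le J}\frac{d_j\xi_j}{\nu+\xi_j}=\frac\kappa{n\nu}+\frac{F(p)}N(1+o(1))=1+o(1).
\]
So the hypothesis holds. Let $a$ be the last coordinate vector, and let $\tilde Q,\tilde R$ be the two matrices of that lemma. Taking Schur complements,
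\[
\frac1{a^\top\tilde Qa}=1+\frac X{\DD(g)},\qquad
\frac1{a^\top\tilde Ra}=1+\frac{\langle g,(\nu+\mathcal T)^{-1}g\rangle}{\DD(g)}=2+o(1).
\]
Hence $X/\DD(g)\to1$ in probability. \qed

\subsection{Proof of Lemma~\ref{lem:stats}}

Write $V=(U+\frac\kappa nI)^{-1}$.

\paragraph{Single inputs.}
Let $z$ be deterministic with $\|z\|^2/p\to1$, and put $g(w)=\sigma(w^\top z)$, so that $\bar g=\phi(z)$. With $e=z/\|z\|$ we have $P_jg=\EE[gY_j(T_e)]\,Y_j(T_e)$. Convergence of $T_e$ in law and in all moments gives $\|P_jg\|^2\to\sigma_j^2/j!$ and $\|g\|^2\to h(1)$. By \eqref{eq:Fexp}, $\DD(g)\sim F(p)$. This is at least $cp$, while $\Lip(g)^2\le Cp$. So Lemma~\ref{lem:neurons} gives $\phi(z)^\top V\phi(z)/F(p)\to1$ in probability.

This holds for every such sequence $z$. It therefore also holds for the random points $z=x$ and $z=\beta x+v$, with $x\sim\gamma$. By \eqref{eq:dom}, on $\mathcal E$ the ratio is at most $C\|\phi(z)\|^2$, which is bounded in $L^2$. We may thus average over $x$, obtaining
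\begin{equation}\label{eq:traces}
\tr VU=F(p)(1+\op(1)),\qquad \tr V(C_v+m_vm_v^\top)=F(p)(1+\op(1)).
\end{equation}
The first identity gives $\lambda/\kappa+\tr U(\kappa I+nU)^{-1}=1+\op(1)$. So, for a set of weights of probability tending to one, Lemma~\ref{lem:de}(b) applies to the vectors $\phi(x_i)$ with $R=\frac\kappa nV$. Sum its conclusion over the eigenvectors of $C_v+m_vm_v^\top$, and use \eqref{eq:traces} and $\lambda+\kappa F(p)/n=\kappa$. This proves the first claim.

\paragraph{Mean features.}
Put $\tilde\sigma_j(t)=\EE[\sigma(\beta Z+t)\He_j(Z)]$. Gaussian integration by parts and the Lipschitz property give
\begin{equation}\label{eq:smooth}
\tilde\sigma_j'=\tilde\sigma_{j+1}/\beta,\qquad \sum_{j\ge1}\tilde\sigma_j(t)^2/j!=\Var\sigma(\beta Z+t)\le C .
\end{equation}
We have $m_v=\bar g_v$, where $g_v(w)=\tilde\sigma_0(\sqrt\rho\,T_e)$ and $e=v/s$. Define $g_u$ likewise, and let $t=u^\top v/p$. We claim that, for $j\le J$,
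\begin{equation}\label{eq:coef}
\EE[g_vY_j(T_e)]=\rho^{j/2}\Big(\frac{\sigma_j}{\sqrt{j!}}+o(1)\Big),\qquad
\langle P_jg_u,P_jg_v\rangle=\frac{\sigma_j^2}{j!}t^j+o(\rho^j),
\end{equation}
and that $\langle P_{>J}g_u,P_{>J}g_v\rangle=h_{>J}(t)+o(\rho^J)$.

The second formula in \eqref{eq:coef} follows from the first, because
\[
\EE Y_j(T_e)Y_j(T_{e'})=\frac{Y_j(\sqrt p\,e^\top e')}{Y_j(\sqrt p)}=(e^\top e')^j+o(1).
\]
For the remaining claims there are two cases.
\begin{itemize}
\item Suppose $\rho\to0$. Then $\beta\to1$ and $\tilde\sigma_0^{(j)}(0)\to\sigma_j$. Expand $\tilde\sigma_0$ to order $j$, bounding the remainder by \eqref{eq:smooth}. Since $Y_j$ is orthogonal to lower powers, this gives the first formula. Expanding to order $J$ gives $\|P_{>J}g_v\|^2=O(\rho^{J+1})$, and similarly for $u$. Also $h_{>J}(t)=O(\rho^{J+1})$.
\item Suppose $\rho$ has a positive limit. Then $(w^\top u,w^\top v)$ converges to a Gaussian pair, in law and in all moments. Since $\beta^2+\rho\to1$, Mehler's formula gives the first formula and $\langle g_u,g_v\rangle=h(t)+o(1)$. Subtracting the terms $j\le J$ gives the tail.
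\end{itemize}

By \eqref{eq:Fexp} and $\rho^J/\nu\le CF(s^2)$, the bilinear form of $\DD$ satisfies
\[
\DD(g_u,g_v)=F(u^\top v)+o(F(s^2)).
\]
In particular $\DD(g_u)\asymp\DD(g_v)\sim F(s^2)\ge cs^2$. For a large constant $A$ we also have $\DD(g_u+Ag_v)\asymp F(s^2)$. The three functions $g_u$, $g_v$ and $g_u+Ag_v$ are $Cs$-Lipschitz. For each of them, Lemmas~\ref{lem:de}(b) and~\ref{lem:neurons} give $\bar g^\top Q\bar g=\frac\kappa n\DD(g)(1+\op(1))$. Polarisation proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $W=\diag(w_a^\top v)$. We work on $\mathcal E$ and assume $\|W\|\le s\delta=\sqrt\rho\log p$, which holds w.o.p. The Hermite expansion gives
\[
NC_v=\sum_{j\ge1}\frac1{j!}\,\tilde\sigma_j(W)\,\Gamma_j\,\tilde\sigma_j(W).
\]
For $j>J$ we have $\Gamma_j\preceq2I$. By \eqref{eq:smooth} and \eqref{eq:dom}, these terms sum to at most $CI\preceq CNU$.

For $1\le j\le J$, Taylor's theorem and \eqref{eq:smooth} give
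\[
\tilde\sigma_j(W)=\sum_{i<\ell}c_{ij}W^i+E_j,\qquad |c_{ij}|\le C,\qquad \|E_j\|\le C\|W\|^\ell .
\]
Contracting a tensor with $v^{\otimes i}$ multiplies its norm by at most $s^i$. So for every $\theta$,
\[
\theta^\top W^i\Gamma_jW^i\theta=\Big\|\sum_a\theta_a(w_a^\top v)^iw_a^{\otimes j}\Big\|^2\le s^{2i}\,\theta^\top\Gamma_{i+j}\theta\le Cs^{2i}N\,\theta^\top U\theta .
\]
The Schur product theorem gives $\|\Gamma_j\|\le\|\Gamma_1\|\le CN/p$, which bounds $E_j\Gamma_jE_j$. Altogether,
\[
C_v\preceq Cs^{2\ell-2}\,U+C(\log p)^{2\ell}\,\frac{\rho^\ell}p\,I .
\]
Now $\rho^\ell/p=M\rho^{\ell+1}/(s^2M)$. Lemma~\ref{lem:scalar} and \eqref{eq:dom} therefore give
\[
C_v\preceq C(\log p)^{2\ell}\,\frac{F(s^2)}{s^2}\Big(U+\frac\lambda nI\Big).
\]
By Lemma~\ref{lem:de}(a), $U+\frac\lambda nI\preceq\frac{\Lambda\lambda}nQ^{-1}$ w.o.p., and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

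A nonnegative function $L$ with $2$-Lipschitz derivative satisfies $|L'|\le2\sqrt L$. In particular $\sqrt L$ is $1$-Lipschitz. The objective without $(z,y)$ is $2\lambda$-strongly convex, and its gradient at $f_+$ is $-L'(y,f_+(z))K(z,\cdot)$. Hence
\[
|f_+(z)-f_-(z)|\le\sqrt{K(z,z)}\,\|f_+-f_-\|_{\mathcal H}\le\frac{K(z,z)}{2\lambda}\,|L'(y,f_+(z))|\le B\sqrt{L(y,f_+(z))}.
\]
The second claim follows from the Lipschitz bound on $\sqrt L$. \qed

\end{document}
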